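# Classification with a Reject Option under Convex Constraints and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Wegkamp (2010) studied when thresholding the minimizer of a convex surrogate risk, taken over all functions, gives the optimal classification rule with a reject option. We settle this question for minimization over a closed convex class, without assuming that the class is correctly specified. The thresholded minimizer is always the best rule in the class if and only if the loss meets a one-sided form of their condition and thresholding preserves the maximizers of linear functionals on the class. On a finite domain we also characterize the convex penalties for which surrogate minimization solves a penalized reject problem exactly. The problems solvable in this way are precisely those with bisubmodular penalties. For the consistent cones we obtain sharp excess risk bounds with no approximation error.

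**Keywords:** classification, convex surrogate loss, misspecification, regularization, reject option

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$, where singletons of $\mathcal X$ are measurable. A rule with a reject option is a measurable map $g:\mathcal X\to\{-1,0,1\}$, the value $0$ meaning that no decision is made (Chow, 1970; Herbei and Wegkamp, 2006). Given a rejection cost $0<d<1/2$, its risk is $R(g)=\mathbb E\,\ell(g(X),Y)$, where

$$\ell(y,y)=0,\qquad \ell(0,y)=d,\qquad \ell(-y,y)=1 .$$

Because $R$ is hard to minimize, one chooses a convex function $\phi:\mathbb R\to\mathbb R$, minimizes $Q(f)=\mathbb E\,\phi(Yf(X))$, and reports

$$C(f,\delta)=\operatorname{sign}(f)\,1\{|f|>\delta\}.$$

We fix $\delta>0$ and abbreviate $C(f,\delta)$ to $Cf$. According to Theorem 1 of Yuan and Wegkamp (2010), this procedure returns the optimal rule exactly when $\phi'(\pm\delta)$ exist, $\phi'(\delta)<0$ and $\phi'(\delta)/\{\phi'(\delta)+\phi'(-\delta)\}=d$.

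That theorem concerns minimization over all functions. So do its predecessors without rejection (Zhang, 2004; Bartlett, Jordan and McAuliffe, 2006) and the multiclass results of Ramaswamy, Tewari and Agarwal (2018). In practice $f$ is confined to a convex class $\mathcal F$, or is penalized. We ask when the surrogate minimizer then still solves the corresponding problem for $R$.

Several partial answers are available. Ben-David et al. (2012) showed that convex surrogates can fail on linear classes, and Long and Servedio (2013) studied consistency under a realizability assumption. The $\mathcal H$-consistency bounds of Awasthi et al. (2022), extended to rejection by Mao, Mohri and Zhong (2024), apply to restricted classes. They contain minimizability gaps, however, and so need not vanish at the surrogate minimizer. Closest to our question is the work of Kitagawa, Sakaguchi and Tetenov (2021) on classification without rejection. They show that only hinge losses remain consistent under arbitrary constraints on the prediction set, and they give sufficient conditions on $\mathcal F$ for the hinge loss, covering monotone classes. It is also known that the level sets of a convex fit solve discrete problems in isotonic regression (Barlow et al., 1972; Jordan, Mühlemann and Ziegel, 2019) and under total variation and other submodular penalties (Hochbaum, 2001; Chambolle, 2005; Bach, 2013).

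We give conditions that are both necessary and sufficient, for arbitrary convex losses. Our order-constrained and total variation examples are signed versions of the known ones. What is new is the characterization, and in particular its necessity part.

Section 2 contains the characterizations and applies them to common classes and penalties. Section 3 bounds the excess risk, Section 4 treats empirical minimizers, and Section 5 contains the proofs.

## 2. Infinite Sample Consistency

Write $\phi'_-$ and $\phi'_+$ for the one-sided derivatives of $\phi$. Our condition on the loss is

$$\phi'_+(\delta)<0,\qquad \frac{\phi'_+(\delta)}{\phi'_+(\delta)+\phi'_-(-\delta)}=d. \tag{1}$$

Put $\kappa=-\phi'_+(\delta)-\phi'_-(-\delta)$ and $J=\{z:\phi'_-(z)<0\}$. Thus $J=\mathbb R$ for the logistic and exponential losses, $J=(-\infty,1)$ for least squares, and $J=(-\infty,1]$ for the modified hinge loss of Bartlett and Wegkamp (2008). Under (1), $J$ contains a point larger than $\delta$.

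Let $\mathcal F$ be a convex class of bounded measurable functions and let $\mathcal G=\{Cf:f\in\mathcal F\}$. Denote their restrictions to a finite set $S$ by $\mathcal F_S$ and $\mathcal G_S$. We call $\mathcal F$ *closed* if every $\mathcal F_S$ is closed and $\mathcal F$ contains each bounded measurable $f$ with $f|_S\in\mathcal F_S$ for all finite $S$. Finite-dimensional spaces are closed. So are classes that are compact under pointwise convergence, such as balls in a reproducing kernel Hilbert space with bounded kernel.

We call $\mathcal F$ *consistent* for a distribution if every minimizer $f$ of $Q$ over $\mathcal F$ satisfies $R(Cf)=\inf_{\mathcal G}R$. A function $f\in\mathcal F$ and a finite signed measure $\nu$ form an *admissible pair* if $f$ maximizes $h\mapsto\int h\,d\nu$ over $\mathcal F$ and

$$\nu^+\{f\notin J\}=\nu^-\{-f\notin J\}=0. \tag{2}$$

Condition (2) is automatic when $\phi$ is strictly decreasing.

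**Theorem 1** *Let $\phi$ be convex, and let $\mathcal F$ be a closed convex class that yields more than one rule.*

*(i) $\mathcal F$ is consistent for all finitely supported distributions if and only if (1) holds and every admissible pair $(f,\nu)$ with finitely supported $\nu$ satisfies*

$$\int Cf\,d\nu\ \ge\ \int Ch\,d\nu\qquad\text{for all }h\in\mathcal F. \tag{3}$$

*(ii) If (1) holds and every admissible pair satisfies (3), then $\mathcal F$ is consistent for all distributions. The converse holds provided that $\|f\|_\infty\in J$ for all $f\in\mathcal F$, and hence for every strictly decreasing $\phi$.*

The requirements on the loss and on the class therefore separate, since (3) involves $\phi$ only through $J$. For given $\delta$ and $J$, no choice of curvature repairs a class that violates (3).

If $\mathcal F$ consists of all bounded measurable functions, only $\nu=0$ is admissible and (1) alone remains. This recovers the theorem of Yuan and Wegkamp with a small correction: differentiability at $\pm\delta$ is not necessary. For example, take $\phi(z)=(1-z)^2+\frac12(z-\frac12)_+$, $\delta=1/2$ and $d=1/7$. The unique minimizer of

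$$Q_\eta(z)=\eta\phi(z)+(1-\eta)\phi(-z)$$

exceeds $\delta$ exactly when $\eta>1-d$, and is below $-\delta$ exactly when $\eta<d$. Yet $\phi$ has a kink at $\delta$.

We turn to penalties, for which we take $\mathcal X$ to be finite, say the design points or the vertices of a graph. Let $\Omega:\mathbb R^{\mathcal X}\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. For a finite measure $\mu\ge0$ on $\mathcal X\times\{-1,1\}$, let $Q_\mu$ and $R_\mu$ be the two losses integrated against $\mu$. Taking $\mu=P/\lambda$ accounts for a distribution $P$ and a tuning parameter $\lambda$.

Let $\mathcal G_\Omega$ be the set of rules $Cf$ such that $f$ minimizes $Q_\mu+\Omega$ for some $\mu$. Let $\omega$ be a penalty on rules that is finite on $\mathcal G_\Omega$ and $+\infty$ elsewhere. We say that $\Omega$ *induces* $\omega$ if, for every $\mu$,

$$f\text{ minimizes }Q_\mu+\Omega\quad\Longrightarrow\quad Cf\text{ minimizes }\kappa R_\mu+\omega .$$

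A pair $(f,\nu)$ is now admissible if $\nu\in\partial\Omega(f)$ and (2) holds. A constraint is the special case in which $\Omega$ takes only the values $0$ and $\infty$.

**Theorem 2** *Assume (1). The penalty $\Omega$ induces a penalty on rules if and only if*

$$\langle \nu-\nu',\,Cf-Cf'\rangle\ge0\quad\text{for all admissible pairs }(f,\nu),\ (f',\nu'). \tag{4}$$

We can also say which discrete problems are solved in this way. For two rules put $g\sqcup g'=\operatorname{sign}(g+g')$ and $g\sqcap g'=g+g'-g\sqcup g'$. A penalty $\omega$ is *bisubmodular* if

$$\omega(g\sqcup g')+\omega(g\sqcap g')\le\omega(g)+\omega(g')\qquad\text{for all }g,g'.$$

**Theorem 3** *Assume (1). A penalty $\omega\not\equiv\infty$ on rules is induced by some $\Omega$ if and only if it is bisubmodular.*

Return to a general $\mathcal X$, and consider constraints of the forms

$$\sigma g(x)\le\sigma' g(x'),\qquad\qquad g(x)=\sigma, \tag{5}$$

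with $\sigma,\sigma'\in\{-1,1\}$ and possibly $x=x'$. We call those of the first form *signed order constraints*.

**Corollary 4** *If a closed convex class is consistent for all finitely supported distributions, then each $\mathcal G_S$ consists of all rules on $S$ that obey the constraints (5) valid on $\mathcal G_S$. Conversely, under (1), every nonempty class of rules defined by constraints (5) comes from a closed convex class that is consistent for all distributions.*

Thus the only restrictions on rules that the method can always respect optimally involve at most two points at a time. The class $\mathcal F$ itself may be more complicated. On a finite domain, for example, the sum of $[-\delta,\delta]^{\mathcal X}$ and a Euclidean ball centered at $0$ satisfies (3), because $Cf=\operatorname{sign}\nu$ on the support of $\nu$.

In the rest of this section and in Section 3 we assume (1), and "consistent" means consistent for all distributions.

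### 2.1 Cones and Linear Spaces

A *signed order cone* is the class of all bounded measurable functions that obey a given set of signed order constraints. The functions that are monotone for a partial order are an example.

**Corollary 5** *A closed convex cone is consistent if and only if it is a signed order cone. In particular, a finite-dimensional linear space is consistent if and only if it has a basis of $\{-1,0,1\}$-valued functions with disjoint supports.*

### 2.2 Classes of Continuous Functions

The next result covers Lipschitz balls and balls for continuous kernels.

**Corollary 6** *If a closed convex class $\mathcal F$ contains $0$ and is consistent, then $\delta g\in\mathcal F$ for every $g\in\mathcal G$. If in addition its members are continuous on a connected space, then every rule in $\mathcal G$ is constant.*

### 2.3 Norm Penalties

Total variation on a graph is the integral of its values on level sets. Among norms and seminorms, this property turns out to be necessary.

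**Corollary 7** *A finite, convex, positively homogeneous $\Omega$ induces a penalty on rules if and only if*

$$\Omega(f)=\int_0^\infty\Omega(C(f,t))\,dt\qquad\text{for all }f.$$

*One may then take $\omega=\Omega$ on $\mathcal G_\Omega$.*

### 2.4 Quadratic Penalties

Kernel and graph Laplacian penalties that couple different points correspond to no penalty on rules at all.

**Corollary 8** *For positive semidefinite $M$, the penalty $\Omega(f)=f^\top Mf/2$ induces a penalty on rules if and only if $M$ is diagonal.*

## 3. Excess Risk

Let $\mathcal F$ be a signed order cone. We measure both excess risks within the class:

$$\Delta Q(f)=Q(f)-\inf_{\mathcal F}Q,\qquad \Delta R(g)=R(g)-\inf_{\mathcal G}R .$$

At a fixed threshold, the first does not control the second. To see this, let $\mathcal F=\{f:f(x_1)\le f(x_2)\}$, and put mass $1-d$ on $(x_1,1)$ and mass $d$ on $(x_2,-1)$. By (1), the constant $\delta$ minimizes $Q$. Hence $f=(\delta,\delta+\varepsilon)$ has $\Delta Q(f)\to0$ as $\varepsilon\downarrow0$, while $\Delta R(Cf)=d(1-d)$.

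Tuning the threshold, which is a one-dimensional search, removes this obstacle. Define

$$\mathcal E(f)=\inf_{t\ge\delta}\Delta R(C(f,t)),\qquad \psi(u)=Q_{1-d+u}(\delta)-\inf_zQ_{1-d+u}(z),\quad 0\le u\le d .$$

A large threshold always rejects, so $\mathcal E(f)\le d$.

**Theorem 9** *For every distribution and every $f\in\mathcal F$,*

$$\psi(\mathcal E(f))\le\Delta Q(f).$$

*If $\mathcal F\ne\{0\}$, equality is attained at each value of $\mathcal E(f)$ in $[0,d]$.*

The hypotheses of Theorem 9 of Yuan and Wegkamp (2010) imply that

$$u^s\le c_0^s\,\psi(u),\qquad 0\le u\le d, \tag{6}$$

for constants $c_0>0$ and $s\ge1$. Under (6) we get $\mathcal E(f)\le c_0\,\Delta Q(f)^{1/s}$. Direct calculation gives the following values, where KL is the divergence between Bernoulli laws.

| Loss | $\psi(u)$ | $s$ | $c_0$ |
|---|---|---|---|
| Least squares | $4u^2$ | 2 | $1/2$ |
| Logistic | $\mathrm{KL}(d-u,d)$ | 2 | $\sqrt{2d(1-d)}$ |
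| Modified hinge, $\delta<1$ | $(1-\delta)u/d$ | 1 | $d/(1-\delta)$ |

A margin condition improves the exponent. Let $R^c$ be the risk with rejection cost $c$, and suppose that for some $g^*\in\mathcal G$, $M>0$ and $\alpha\ge0$,

$$R^c(g^*)-\inf_{\mathcal G}R^c\le M(d-c)^{1+\alpha},\qquad 0<c\le d. \tag{7}$$

For the unrestricted class and the Bayes rule $g^*$, the left side is at most $(d-c)\,\mathbb P\{c<\min(\eta,1-\eta)<d\}$, where $\eta=\mathbb P(Y=1\mid X)$. In that case (7) follows from the margin condition of Herbei and Wegkamp (2006).

**Theorem 10** *Under (6) and (7), there is a constant $K=K(c_0,s,M,\alpha,d)$ such that*

$$\mathcal E(f)\le K\,\Delta Q(f)^{(1+\alpha)/(s+\alpha)}\qquad\text{for all }f\in\mathcal F.$$

This is the exponent that Yuan and Wegkamp obtain without constraints.

## 4. Rates of Convergence for Empirical Risk Minimizers

Let $Q_n$ and $R_n$ be the empirical risks of $n$ independent observations. An empirical distribution has finite support, so the results of Section 2 apply at every sample size. If $\Omega$ induces $\omega$, thresholding a minimizer of $Q_n+\lambda\Omega$ gives an exact minimizer of $R_n+\lambda\omega/\kappa$. For constraints we have the following.

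**Corollary 11** *Suppose that the conditions of Theorem 1(i) hold and that $\hat f_n$ minimizes $Q_n$ over $\mathcal F$. Then $C\hat f_n$ minimizes $R_n$ over $\mathcal G$. If the sets $\{g=1\}$ and the sets $\{g=-1\}$, $g\in\mathcal G$, form classes of VC dimension at most $V$, where $V\ge1$, then, subject to the usual measurability conditions,*

$$\mathbb E\,R(C\hat f_n)-\inf_{\mathcal G}R\le K\sqrt{V/n}$$

*for every distribution and a universal constant $K$.*

For instance, nondecreasing functions from $\mathbb R$ to $[-2\delta,2\delta]$ give the rate $n^{-1/2}$ for every loss satisfying (1), whether or not $\eta$ is monotone.

## 5. Proofs

We begin with three lemmas, all of which assume (1). Rescaling $\phi$ and $\mu$, we may take $\kappa=1$ in them.

Put $\phi^y(z)=\phi(yz)$. Select a subgradient $p_y(z)\in\partial\phi^y(z)$ by taking the right derivative at $z=\delta$, the left derivative at $z=-\delta$, and $y\phi'_-(yz)$ elsewhere. By (1),

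$$p_1(\delta)=-d,\quad p_{-1}(\delta)=1-d,\quad p_1(-\delta)=d-1,\quad p_{-1}(-\delta)=d .$$

So at each threshold $\tau=\pm\delta$, the number $p_y(\tau)$ is the jump of $z\mapsto\ell(Cz,y)$. Moreover, $p_y(z)\to p_y(\tau)$ as $z\to\tau$ from outside $[-\delta,\delta]$, and $yp_y(z)<0$ whenever $yz\in J$.

**Lemma 12** *Let $f$ be bounded and measurable, let $\xi(x,y)\in\partial\phi^y(f(x))$ be measurable, and set $\nu(A)=-\int_{x\in A}\xi\,d\mu$. Then (2) holds, and for every rule $g$,*

$$R_\mu(g)-R_\mu(Cf)\ge-\int(g-Cf)\,d\nu .$$

**Proof.** Where $f\notin J$ we have $f>\delta$, and all subgradients of $\phi^1$ and $\phi^{-1}$ at $f$ are nonnegative. Hence $\nu\le0$ there. By symmetry, (2) follows.

Suppose that $g(x)>Cf(x)$. Each threshold $\tau$ crossed on the way from $Cf(x)$ to $g(x)$ satisfies $f(x)<\tau$ or $f(x)=\tau=\delta$, so $p_y(\tau)\ge\xi(x,y)$. Summing the jumps gives

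$$\ell(g(x),y)-\ell(Cf(x),y)\ge\xi(x,y)\{g(x)-Cf(x)\}.$$

The case $g(x)<Cf(x)$ is symmetric, and integration finishes the proof. ∎

In the other direction, let $(f,\nu)$ satisfy (2), and assume that $\nu$ has finite support or that $\|f\|_\infty\in J$. Let $y(x)$ be the sign of $\nu$. Define $\mu[f,\nu]$ by giving $x$ the label $y(x)$ and the mass $|\nu|(dx)/|p_{y(x)}(f(x))|$. Under either assumption this measure is finite.

**Lemma 13** *For $\mu=\mu[f,\nu]$, every bounded measurable $h$, and every rule $g$ with $|g-Cf|\le1$,*

$$Q_\mu(h)-Q_\mu(f)\ge-\int(h-f)\,d\nu,\qquad R_\mu(g)-R_\mu(Cf)=-\int\rho\,(g-Cf)\,d\nu .$$

*Here $\rho=p_y(\tau)/p_y(f)>0$, where $\tau$ is the threshold separating $g$ from $Cf$ at points where they differ.*

**Proof.** Weighting $\mu$ by $p_y(f)$ gives $-\nu$. The first claim is then the subgradient inequality, and the second follows from the values of the jumps. ∎

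Let $\mathcal X$ now be finite, with points indexed by $i$. If $f$ minimizes $Q_\mu+\Omega$, the sum rule for subdifferentials gives a $\xi$ for which the $\nu$ of Lemma 12 lies in $\partial\Omega(f)$. Conversely, if $(f,\nu)$ is admissible, then $f$ minimizes $Q_{\mu[f,\nu]}+\Omega$. Thus $\mathcal G_\Omega$ is the set of rules $Cf$ that come from admissible pairs.

Fix $b\in J$ with $b>\delta$. Call $q(w)=\sum_iq_i(w_i)$ *tame* if each $q_i$ is finite and convex, nondecreasing on $[b,\infty)$, nonincreasing on $(-\infty,-b]$, and continuously differentiable on $(-b,b)$. Its discrete counterpart is

$$q^\flat(g)=\sum_i\big[q_i'(\delta)1\{g_i=1\}-q_i'(-\delta)1\{g_i=-1\}\big].$$

If $\xi\in\partial q(w)$, then $(w,-\xi)$ satisfies (2). The argument of Lemma 12 also gives, for every rule $g$,

$$q^\flat(g)-q^\flat(Cw)\ge\langle\xi,g-Cw\rangle. \tag{8}$$

We use two tame functions:

$$L_\nu(w)=-\sum_i|\nu_i|\min\{w_i\operatorname{sign}\nu_i,\,b\},\qquad D_h(w)=\tfrac12\sum_i\operatorname{dist}(w_i,Z_i)^2,$$

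where $Z_i$ is the segment joining $h_i$ to the nearest point of $[-b,b]$. We have $L_\nu^\flat(g)=-\langle\nu,g\rangle$, and by (8) the rule $Ch$ minimizes $D_h^\flat$.

Given finitely many admissible pairs $(f,\nu)$, condition (2) lets us choose $b$ so that $f_i\operatorname{sign}\nu_i\le b$ for all of them. We always do so. Then $f$ minimizes $\Omega+L_\nu$, because $L_\nu\ge-\langle\nu,\cdot\rangle$ with equality at $f$.

The next lemma is the main step. The factor $\rho$ in Lemma 13 prevents us from reading off linear optimality directly. However, $\rho$ is close to one when a decision is about to change, so we follow a path of minimizers and use consistency only at those moments. Archer and Kleinberg (2014) use a related local-to-global principle in mechanism design.

**Lemma 14** *A penalty $\omega$ that is finite exactly on $\mathcal G_\Omega$ is induced by $\Omega$ if and only if*

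$$Cf\text{ minimizes }\omega-\langle\nu,\cdot\rangle\quad\text{for every admissible pair }(f,\nu). \tag{9}$$

**Proof.** Sufficiency follows from Lemma 12 and the sum rule.

For necessity, let $(f,\nu)$ be admissible, and let $h$ minimize $Q_{\mu'}+\Omega$ for some $\mu'$. Define

$$E_0=\Omega+Q_{\mu'}+D_h,\qquad E_1=\Omega+L_\nu,$$

$$e_0=\omega+R_{\mu'}+D_h^\flat-\text{const},\qquad e_1=\omega-\langle\nu,\cdot\rangle,$$

with the constant chosen so that $e_0(Ch)=0$. Since $\omega$ is induced, $e_0\ge0$. We must show that $e_1(Cf)\le e_1(Ch)$.

Put $E_t=(1-t)E_0+tE_1$ and $e_t=(1-t)e_0+te_1$, and let $\mathcal M_t$ be the convex set of minimizers of $E_t$. We have $f\in\mathcal M_1$ and $E_0\ge E_0(h)+D_h$. Hence $\mathcal M_t$ is nonempty for $0<t<1$, and comparison with $f$ and with $h$ shows that its members satisfy

$$D_h(w)\le E_0(f)-E_0(h),\qquad (1-t)D_h(w)\le t\{E_1(h)-E_1(f)\}. \tag{10}$$

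In particular, these sets are uniformly bounded.

Let $0<t\le1$, $w\in\mathcal M_t$ and $q^t=(1-t)D_h+tL_\nu$. There is a $\xi\in\partial q^t(w)$ with $-\xi\in\partial\{\Omega+(1-t)Q_{\mu'}\}(w)$. By Lemma 13, $w$ minimizes $Q_\mu+\Omega$ for $\mu=(1-t)\mu'+\mu[w,-\xi]$. Therefore $Cw$ lies in $\mathcal G_\Omega$ and minimizes $R_\mu+\omega$. Writing $r_t=\omega+(1-t)R_{\mu'}$, we obtain

$$r_t(Cw)-r_t(g)\le\sum_i\rho_i\,\xi_i\,(g_i-Cw_i)\qquad\text{whenever }|g-Cw|\le1. \tag{11}$$

*Step 1: continuity.* Suppose that $t_k\to t\in(0,1]$, $w^k\in\mathcal M_{t_k}$ and $w^k\to w$. By lower semicontinuity, $w\in\mathcal M_t$. For large $k$, the rules $Cw^k$ and $Cw$ differ only where $w_i$ is a threshold and $w_i^k$ lies just outside $[-\delta,\delta]$.

Apply (11) at $w$ with $g=Cw^k$. On the coordinates that matter, $\rho_i=1$ and $\xi_i=(q_i^t)'(w_i)$, so $e_t(Cw)\le e_t(Cw^k)$. Next apply (11) at $w^k$ with $g=Cw$. Now $\rho_i\to1$ and $\xi_i\to(q^t_i)'(w_i)$, so $e_t(Cw^k)\le e_t(Cw)+o(1)$. As there are finitely many rules,

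$$e_t(Cw^k)=e_t(Cw)\qquad\text{for all large }k.$$

Taking $t_k=t$ shows that $w\mapsto e_t(Cw)$ is locally constant on the convex set $\mathcal M_t$. It therefore has a single value $W(t)$ there. The same conclusion for general $t_k$, together with the uniform boundedness, shows that $W$ is continuous on $(0,1]$.

*Step 2: monotonicity.* At every $t$, the continuous function $W(t)/t$ equals one of the finitely many nonincreasing functions

$$t\mapsto(1/t-1)e_0(g)+e_1(g),\qquad g\in\mathcal G_\Omega.$$

Two distinct functions of this form meet at most once. Between consecutive meeting points, $W(t)/t$ must follow a single one of them. Hence $W(t)/t$ is nonincreasing, and $e_1(Cf)=W(1)\le W(t)/t$.

*Step 3: the limit $t\downarrow0$.* Choose $w^t\in\mathcal M_t$. By (10), $D_h(w^t)\to0$. For small $t$, the rules $Cw^t$ and $Ch$ therefore differ only where $h_i$ is a threshold and $w_i^t$ approaches it from outside. The $i$th term of $D_h$ has derivative zero at that threshold, so $D_h^\flat(Cw^t)=D_h^\flat(Ch)$. On these coordinates we also have $\rho_i\to1$ and

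$$\xi_i=(1-t)(w_i^t-h_i)-t\nu_i,\qquad (w_i^t-h_i)(Ch_i-Cw_i^t)\le0 .$$

Thus (11) with $g=Ch$ gives

$$r_t(Cw^t)-r_t(Ch)\le-t\langle\nu,Ch-Cw^t\rangle+o(t).$$

This says that $W(t)\le e_t(Ch)+o(t)=t\,e_1(Ch)+o(t)$. Step 2 now yields $e_1(Cf)\le e_1(Ch)$. ∎

**Proof of Theorem 1.** *Sufficiency.* Let $f$ minimize $Q$ over $\mathcal F$ under a distribution $P$. The measurable selections $\xi(x,y)\in\partial\phi^y(f(x))$ form a convex, weakly compact subset of $L^2(P)$. For $h\in\mathcal F$, the directional derivative of $Q$ at $f$ towards $h$ is nonnegative, and by dominated convergence it equals $\max_\xi\mathbb E[\xi\,(h-f)]$. The minimax theorem gives a single $\xi$ with $\mathbb E[\xi\,(h-f)]\ge0$ for all $h\in\mathcal F$.

The measure $\nu$ of Lemma 12 then forms an admissible pair with $f$, and it has finite support if $P$ does. Lemma 12 and (3) give $R(Ch)\ge R(Cf)$ for all $h\in\mathcal F$.

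*Necessity of (1).* There is a point $x$ at which two rules differ. By symmetry we may assume that $\mathcal F_{\{x\}}\supset[\delta,z]$ for some $z>\delta$. We use distributions with $X=x$. Put

$$A_t=-\phi'_+(t),\qquad B_t=-\phi'_-(-t).$$

These are right-continuous, and $A_t\le B_t$ for $t>0$. If $A_tB_t>0$, then $t$ minimizes $Q_{\eta_t}$ for $\eta_t=B_t/(A_t+B_t)$.

Suppose that $A_\delta\le0$. If $\phi$ has a nonpositive subgradient somewhere, it attains its minimum over $\mathcal F_{\{x\}}$ at a point not exceeding $\delta$. This contradicts consistency for $\eta=1$. Otherwise $A_z\le B_z<0$, so $\eta_z\le1/2$. The minimizer $z$ then incurs risk at least $1/2$, although rejection is available. Hence $A_\delta>0$.

Consistency at the minimizer $t=\delta$ gives $d\le1-\eta_\delta$. At $t$ slightly above $\delta$ it gives $1-\eta_t\le d$. Right-continuity yields $1-\eta_\delta=d$, which is (1).

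*Necessity of (3) in (i).* Let $S$ be the support of $\nu$. Consistency says that the penalty equal to $0$ on $\mathcal F_S$ and $\infty$ elsewhere induces the penalty equal to $0$ on $\mathcal G_S$ and $\infty$ elsewhere. Lemma 14 gives (3).

*Necessity of (3) in (ii).* Condition (2) is now automatic. Fix an admissible pair $(f,\nu)$ and $h\in\mathcal F$. For each $x$, let $u_t(x)$ start at $f(x)$ and move with velocity $Ch(x)-Cu_t(x)$ until it reaches the closure of $\{z:Cz=Ch(x)\}$, where it stops. Then $u_t$ is measurable and $|u_t-f|\le2t$.

We claim that $u_t\in\mathcal F$. Restrict to a finite set $S$, and let $\pi_t$ be the Euclidean projection of $u_t$ onto $\mathcal F_S$. Except at finitely many times the velocity is $Ch-c_t$, where $c_t(x)$ lies between the one-sided limits of $C$ at $u_t(x)$. Therefore

$$\frac12\frac{d}{dt}\operatorname{dist}(u_t,\mathcal F_S)^2=\langle u_t-\pi_t,\,Ch-C\pi_t\rangle+\langle u_t-\pi_t,\,C\pi_t-c_t\rangle .$$

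The first term is nonpositive by part (i), since $\pi_t$ maximizes $\langle u_t-\pi_t,\cdot\rangle$ on $\mathcal F_S$. The second is nonpositive because $C$ is nondecreasing. So the distance stays zero, and the claim follows because $\mathcal F$ is closed.

Let $k$ be the pointwise limit of $C(f+\varepsilon(h-f))$ as $\varepsilon\downarrow0$. Then $(u_t-f)/t\to Ch-k$ pointwise as $t\downarrow0$. Since $f$ maximizes the integral against $\nu$, dominated convergence gives

$$\int(Ch-k)\,d\nu\le0.$$

By Lemma 13, $f$ minimizes $Q_\mu$ over $\mathcal F$ for $\mu=\mu[f,\nu]$. Consistency and dominated convergence give $R_\mu(k)\ge R_\mu(Cf)$. The rules $k$ and $Cf$ differ only where $f$ equals the threshold between them, and there $\rho=1$. Lemma 13 therefore gives $\int(k-Cf)\,d\nu\le0$. Adding the two inequalities proves (3). ∎

**Proof of Theorem 2.** If $\Omega$ induces $\omega$, adding two instances of (9) gives (4). For the converse we use two published results.

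(a) Let $\mathcal A$ be finite, let $\mathcal V\subset\mathbb R^{\mathcal A}$ be convex, and let $\gamma:\mathcal V\to\mathcal A$. If $\sum_j\{v_j(\gamma(v_{j+1}))-v_j(\gamma(v_j))\}\ge0$ for all cycles of length two in $\mathcal V$, then the same holds for all finite cycles (Saks and Yu, 2005).

(b) If a nonempty set of pairs of vectors $(g,\nu)$ satisfies $\sum_j\langle\nu_j,g_j-g_{j+1}\rangle\ge0$ along all finite cycles, then there is a proper convex function $\omega$ with $\nu\in\partial\omega(g)$ for every pair (Rockafellar, 1970, Theorem 24.8).

By (b) and Lemma 14, it suffices to prove that

$$\sum_j\langle\nu_j,\,Cf_j-Cf_{j+1}\rangle\ge0 \tag{12}$$

for every cycle of admissible pairs $(f_j,\nu_j)$. A cycle with a repeated $\nu_j$ splits into two shorter cycles, so we may assume that the $\nu_j$ are distinct.

Let $\mathcal V$ consist of all $q^\flat$ for which $q$ is tame and grows at least quadratically. This set is convex. For each $v\in\mathcal V$, choose such a $q$ with $q^\flat=v$ and a minimizer $w$ of $\Omega+q$, and put $\gamma(v)=Cw$. There is a $\xi\in\partial q(w)$ for which $(w,-\xi)$ is admissible. By (8), the sum over a cycle $v,v'$ is at least $\langle\xi-\xi',Cw'-Cw\rangle$, which is nonnegative by (4). Hence (a) applies, however the choices are made.

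For small $\varepsilon>0$, the functions $v_j=(L_{\nu_j}+\varepsilon D_{f_j})^\flat$ are distinct members of $\mathcal V$, and we may choose $\gamma(v_j)=Cf_j$. Applying (a) to this cycle and letting $\varepsilon\downarrow0$ gives (12). ∎

**Proof of Theorem 3.** Write $k\preceq g$ if $k_i\in\{0,g_i\}$ for all $i$. Suppose that $m=\sum_j\alpha_jk^j$ is a convex combination, with positive weights, of a chain $k^1\prec k^2\prec\cdots$. Then

$$C(m,t)=k^j\qquad\text{for }\sum_{l>j}\alpha_l\le t<\sum_{l\ge j}\alpha_l . \tag{13}$$

Thus $m$ determines both the chain and the weights.

Let $\Omega$ induce $\omega$. Fix $\varepsilon>0$, put $\omega_\varepsilon=\omega+\varepsilon\delta\|\cdot\|_1$, and let $\mathcal A_\nu$ be the set of minimizers of $\omega_\varepsilon-\langle\nu,\cdot\rangle$. We first show that every $\mathcal A_\nu$ has a least element for $\preceq$.

The function $q=L_\nu+\varepsilon\|\cdot\|_2^2/2$ is tame and strictly convex, and $\omega+q^\flat=\omega_\varepsilon-\langle\nu,\cdot\rangle$. Let $w$ minimize $\Omega+q$, and take $\xi\in\partial q(w)$ with $(w,-\xi)$ admissible. Adding (8) and (9) shows that $Cw\in\mathcal A_\nu$, and that every $g\in\mathcal A_\nu$ gives equality in (8). By strict convexity, equality forces $|w_i|=\delta$ wherever $g_i\ne Cw_i$. There $Cw_i=0$, so $Cw\preceq g$.

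Next, every $m\in\operatorname{conv}\mathcal A_\nu$ is a convex combination of a chain in $\mathcal A_\nu$. We use induction on the dimension of this polytope. If $m$ is not the least element, extend the ray from that element through $m$ until it leaves the polytope through a proper face. This face is $\operatorname{conv}\mathcal A_{\nu'}$ for a small perturbation $\nu'$ of $\nu$, with $\mathcal A_{\nu'}\subset\mathcal A_\nu$. Represent the exit point by a chain and adjoin the least element.

Now let $g,g'\in\mathcal G_\Omega$ and $m=(g+g')/2$. Take a subgradient $\nu$ at $m$ of the convex envelope of $\omega_\varepsilon$, which is polyhedral. Then $m\in\operatorname{conv}\mathcal A_\nu$. By (13), the chain representing $m$ consists of $g\sqcap g'$ and $g\sqcup g'$, so both belong to $\mathcal A_\nu$. Their sum is $g+g'$, and hence

$$\omega_\varepsilon(g\sqcap g')+\omega_\varepsilon(g\sqcup g')\le\omega_\varepsilon(g)+\omega_\varepsilon(g').$$

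Letting $\varepsilon\downarrow0$ proves that $\omega$ is bisubmodular.

For the converse we use the extension of Qi (1988). Let $\omega$ be bisubmodular, with convex envelope $\hat\omega$. Among the convex combinations of rules that attain a finite value $\hat\omega(m)$, choose one that maximizes the mean squared number of zeros. It is supported on a chain. Otherwise, moving weight from incomparable $g,g'$ to $g\sqcap g'$ and $g\sqcup g'$ would preserve optimality and increase that mean. By (13),

$$\hat\omega(m)=\int_0^1\omega(C(m,t))\,dt.$$

Set $\Omega(f)=b\,\hat\omega(f/b)$. If $\nu\in\partial\Omega(f)$, then $f/b$ minimizes $\hat\omega-\langle\nu,\cdot\rangle$. Every rule in its chain, including $Cf$, then minimizes $\omega-\langle\nu,\cdot\rangle$, which is (9). Also, if $\omega(g)<\infty$, the polyhedral function $\Omega$ has a subgradient at $bg$, and the resulting pair is admissible. So $\omega$ is finite exactly on $\mathcal G_\Omega$, and Lemma 14 applies. ∎

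**Proof of Corollary 4.** Each $\mathcal G_S$ is closed under $\sqcup$ and $\sqcap$. This is trivial for a single rule, and otherwise it follows from Theorems 1 and 3. The description of such families is a signed form of Birkhoff's theorem (Reiner, 1993; Ando and Fujishige, 1996). We include the argument.

Let $g$ obey the constraints valid on $\mathcal G_S$, and let $k^0$ be the $\sqcap$ of all members. The equality constraints give $k^0\preceq g$. If $g_i=\sigma\neq0$, then some member equals $\sigma$ at $i$, since otherwise $\sigma g_i\le-\sigma g_i$ would be a valid constraint. Let $k^i$ be the $\sqcap$ of all such members.

Suppose that $k^i_j=\sigma'\ne0$. A member $g'$ could violate $\sigma g'_i\le\sigma'g'_j$ only if $g'_i=0$ and $g'_j=-\sigma'$. But then $g'\sqcup k^i$ would equal $\sigma$ at $i$ and $0$ at $j$, contrary to the definition of $k^i$. The constraint is therefore valid, and $g_j=\sigma'$. Thus $k^i\preceq g$. It follows that $g$ is the $\sqcup$ of $k^0$ and the $k^i$, so $g\in\mathcal G_S$.

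For the converse, let $\mathcal F$ consist of the measurable $f$ such that $|f|\le2\delta$ and $f/(2\delta)$ obeys the given constraints. Odd nondecreasing maps preserve signed order constraints. So $\mathcal F$ yields the given rules, and it is closed, with $\mathcal F_S=2\delta\operatorname{conv}\mathcal G_S$. For $0<\varepsilon<\delta$ let

$$\theta_\varepsilon(z)=2\delta\operatorname{sign}(z)\min\{1,(|z|-\delta)_+/\varepsilon\}.$$

If $f\in\mathcal F$, then $f+t(f-\theta_\varepsilon(f))\in\mathcal F$ for small $t>0$. For an admissible pair and $g\in\mathcal G$, this gives

$$\int\theta_\varepsilon(f)\,d\nu\ge\int f\,d\nu\ge2\delta\int g\,d\nu.$$

Letting $\varepsilon\downarrow0$ yields (3). ∎

**Proof of Corollaries 5 and 6.** We start with Corollary 6. Let $g\in\mathcal G_S$, let $w$ be the projection of $\delta g$ onto $\mathcal F_S$, and put $\nu=\delta g-w$. This pair is admissible. Applying (3) with the competing rules $g$ and $0$ and adding, we get

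$$\sum_i(\delta g_i-w_i)(g_i-2\,Cw_i)\le0 .$$

Each term is nonnegative, and it is positive if $g_i\neq0$ and $w_i\ne\delta g_i$. So $w=\delta g$ on the support of $g$. The projection inequality $\langle\nu,0-w\rangle\le0$ now reads $\sum_{g_i=0}w_i^2\le0$. Hence $\delta g=w\in\mathcal F_S$, and Corollary 6 follows because $\mathcal F$ is closed.

If $\mathcal F$ is a consistent cone, it follows that $C(f,t)\in\mathcal G\subset\mathcal F$ for all $f\in\mathcal F$ and $t>0$. Let $\mathcal K$ be the cone defined by the signed order constraints valid on $\mathcal G$. The identity $f=\int_0^\infty C(f,t)\,dt$ gives $\mathcal F\subset\mathcal K$. For $f\in\mathcal K$, Corollary 4 places each $C(f,t)|_S$ in $\mathcal G_S$, so the same identity gives $f|_S\in\mathcal F_S$. Hence $\mathcal F=\mathcal K$.

Conversely, a signed order cone is closed, since each of its finite restrictions is generated by finitely many rules. It contains $f+Ch$, and it contains $f-t\theta_\varepsilon(f)$ for small $t>0$. Every admissible pair therefore satisfies $\int Cf\,d\nu\ge0\ge\int Ch\,d\nu$.

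In a linear space, all valid constraints are equalities $f(x)=\pm f(x')$. These partition the points where the space does not vanish into blocks. The signed indicators of the blocks form the stated basis, and the span of any such basis is a signed order cone. ∎

**Proof of Corollary 7.** Here $\nu\in\partial\Omega(f)$ means that $\langle\nu,\cdot\rangle\le\Omega$ with equality at $f$. If the integral formula holds, then $\langle\nu,C(f,t)\rangle=\Omega(C(f,t))$ for almost every $t$, and by right-continuity for $t=\delta$. This gives (9) with $\omega=\Omega$.

Conversely, assume (4). Comparison with the pairs $(0,\nu')$, $\nu'\in\partial\Omega(0)$, shows that $\langle\nu,Cw\rangle=\Omega(Cw)$ for every admissible $(w,\nu)$. Let $[f]_t$ be the truncation of $f$ to $[-t,t]$. The function $t\mapsto\Omega([f]_t)$ is Lipschitz. For almost every $t\in(0,\|f\|_\infty)$, its derivative is $\langle\nu,C(f,t)\rangle$ for any $\nu\in\partial\Omega([f]_t)$.

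For such a $t$, different from all the $|f_i|$, rescale $[f]_t$ to a vector $w$ with $\|w\|_\infty$ slightly above $\delta$. Then $(w,\nu)$ is admissible and $Cw=C(f,t)$. The derivative thus equals $\Omega(C(f,t))$, and integration gives the formula. ∎

**Proof of Corollary 8.** A diagonal $M$ satisfies (4) because $C$ is nondecreasing. Conversely, let $f$ and $f'$ vanish outside $\{i,j\}$, with $f_i=\delta+\varepsilon$, $f'_i=\delta$, $f_j=\pm\delta$ and $f'_j=0$. For small $\varepsilon>0$, (4) reads $\varepsilon M_{ii}\pm\delta M_{ij}\ge0$. Hence $M_{ij}=0$. ∎

**Proof of Theorem 9.** We decompose the surrogate into threshold losses, in the spirit of Schervish (1989). With $A_t$ and $B_t$ as in the proof of Theorem 1, put $\kappa_t=A_t+B_t$ and $m_t=dB_t-(1-d)A_t$. Then $m_t$ is nondecreasing and $m_\delta=0$. Define

$$\Lambda_t(g)=B_t\,\mathbb P(Yg=-1)-A_t\,\mathbb P(Yg=1)=\kappa_t\{R(g)-d\}+m_t\,\mathbb P(g\ne0).$$

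Take any $g\in\mathcal G$ and any $b>\delta$, and set

$$\tilde f=[f]_\delta+(b-\delta)g+(f-[f]_b).$$

This function belongs to $\mathcal F$, because $[f]_\delta+f-[f]_b$ is an odd nondecreasing function of $f$. For $|v|\le a\le a'$ and $\sigma\in\{-1,0,1\}$, convexity gives

$$\phi(v+(a'-a)\sigma)-\phi(v)\le\phi(a'\sigma)-\phi(a\sigma).$$

Apply this first with $(a,a')=(\delta,b)$ and then, where $|f|>b$, with $(a,a')=(b,|f|)$. The result is

$$\phi(Y\tilde f)\le\phi([Yf]_\delta)+\phi(bYg)-\phi(\delta Yg)+\phi(Yf)-\phi([Yf]_b).$$

Taking expectations yields

$$\Delta Q(f)\ge Q(f)-Q(\tilde f)\ge\int_\delta^b\{\Lambda_t(C(f,t))-\Lambda_t(g)\}\,dt . \tag{14}$$

For $0<u\le d$, the right derivative of $Q_{1-d+u}$ at $t$ is $m_t-u\kappa_t$. Hence $I_u=\{t\ge\delta:u\kappa_t>m_t\}$ is an interval starting at $\delta$ on which $\kappa_t>0$, and

$$\psi(u)=\int_{I_u}(u\kappa_t-m_t)\,dt. \tag{15}$$

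Since $\psi(0)=0$, we may assume that $u=\mathcal E(f)>0$. On $I_u$, the integrand in (14) is at least $\kappa_t\{u-\Delta R(g)\}-m_t$. Taking the supremum over $g$ and over $b\in I_u$ proves the bound.

For equality, choose $x$ and $f\in\mathcal F$ with $|f(x)|=\delta$. Let $X=x$, and let $Y=\operatorname{sign}f(x)$ with probability $1-d+u$. Then $\mathcal E(f)=u$ and $\Delta Q(f)=\psi(u)$. ∎

**Proof of Theorem 10.** Assume that $\mathcal E=\mathcal E(f)>0$, and enlarge $M$ so that $2M\ge d^{-\alpha}$. Define $u$ by $M(2u)^{1+\alpha}=\mathcal E/2$, so that $2u\le d$. For $t\in I_u$, put $c=d-m_t/\kappa_t$ and $c'=2c-d\in(d-2u,d]$. Then $\Lambda_t=\kappa_t(R^c-c)$ and $R^c=(R+R^{c'})/2$. By (7),

$$\Lambda_t(C(f,t))-\Lambda_t(g^*)\ge\frac{\kappa_t}2\{\mathcal E-M(2u)^{1+\alpha}\}=\frac{\kappa_t\,\mathcal E}4 .$$

Now (14), (15) and (6) give

$$\Delta Q(f)\ge\frac{\mathcal E}4\int_{I_u}\kappa_t\,dt\ge\frac{\mathcal E\,\psi(u)}{4u}\ge\frac{\mathcal E\,u^{s-1}}{4c_0^s}.$$

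The last expression is a constant multiple of $\mathcal E^{(s+\alpha)/(1+\alpha)}$. ∎

**Proof of Corollary 11.** The first claim is Theorem 1(i) for the empirical distribution. The excess risk is therefore at most $2\sup_{\mathcal G}|R_n-R|$. Now $R(g)-d$ is a linear combination of the four probabilities $\mathbb P\{g(X)=\sigma,Y=y\}$, $\sigma,y\in\{-1,1\}$, with coefficients of absolute value at most one. Over a class of events of VC dimension at most $V$, the expected uniform deviation of empirical probabilities is at most a universal multiple of $\sqrt{V/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). ∎
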